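# Characterising Chain Editing via Reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chain editing ranks the two sides of a bipartite tournament, such as students and exam questions, by reversing as few results as possible so that the players' sets of victories become nested. We ask whether this minimisation follows from axioms that mention neither distance nor probability. We consider rules that assign a non-empty set of chain tournaments to every tournament of every size, and introduce a reinforcement axiom: if a tournament is split along either side and some repairs chosen for the parts fit together, then exactly these combinations are chosen for the whole. We prove that chain editing is the only such rule that satisfies reinforcement, anonymity and duality and leaves one-match tournaments unchanged. Unlike the Young–Levenglick characterisation of Kemeny's rule, this needs no Condorcet condition. If duality is replaced by continuity, we obtain exactly weighted chain editing, chain completion and chain deletion. These are the maximum likelihood rules of the Singleton–Booth noise model whose two error rates have a sum strictly between 0 and 1.

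## 1 Introduction

In a *bipartite tournament*, every player of one kind meets every player of another kind. The standard example is an exam, where each student either solves or fails each question. If the sets of solved questions are nested, the results form a *chain tournament*, and both sides have an obvious ranking. Otherwise one can first repair the results by *chain editing*, that is, by passing to a closest chain tournament [4].

Singleton and Booth [8] studied this method as a social choice mechanism. They showed that it is a maximum likelihood method, and determined which of five axioms are compatible with it. In their analysis the minimisation is itself an axiom, called **chain-min**. But why should an examiner minimise the *number* of altered results? She could instead penalise alterations concentrated on one student, or fix the rankings first and then alter results to match.

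We show that a consistency requirement removes this freedom. Suppose an exam has two papers, whose results are repaired separately. If the repaired papers already form a chain tournament together, there is no conflict between them to resolve, and the repairs should stand. The same holds for two cohorts sitting one paper. This adapts the *reinforcement* axiom of voting theory [9, 11]. It is especially powerful here because either side of the tournament can act as the electorate for the other.

**Contribution.** We work with set-valued rules defined on tournaments of all sizes. Theorem 1 characterises chain editing by reinforcement, anonymity, duality and faithfulness on one-match tournaments. These axioms are independent. Theorem 2 replaces duality by continuity and finds all the resulting rules: they form a one-parameter family running from chain completion to chain deletion. We know of no earlier axiomatic characterisation of any of these methods.

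**Paper outline.** Section 2 fixes notation and Section 3 states the axioms. Sections 4 and 5 present the two characterisations. Section 6 covers related work and Section 7 concludes. Every proof that is omitted or sketched in the body is given in full in the appendix.

## 2 Preliminaries

### 2.1 Tournaments and Rules

A *tournament* is a 0/1 matrix $K$ with non-empty row set $A$ and column set $B$, where $K_{ab}=1$ means that $a$ defeats $b$. We identify a column with the set of rows in which it has a 1. A *chain tournament* is one whose columns are nested, or equivalently whose rows are.

The *complement* $K^{\mathsf c}$ exchanges 0 and 1, and the *dual* is $\overline K=(K^{\mathsf c})^\top$. For tournaments on the same rows, $K+L$ denotes $K$ and $L$ placed **side by side**, and $tK$ denotes $t$ copies of $K$ so placed. The $2\times2$ identity matrix is $I$.

**Definition 1.** A *rule* $F$ assigns to each tournament $K$ a non-empty set $F(K)$ of chain tournaments of the same size.

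An *addition* changes a 0 to a 1, and a *deletion* does the reverse.

**Definition 2.** For $0<\lambda<1$, the rule $\mathcal M_\lambda$ returns the chain tournaments that minimise
$$\lambda\cdot\#\text{additions}+(1-\lambda)\cdot\#\text{deletions}.$$
*Chain completion* $\mathcal M_0$ forbids deletions and minimises additions. *Chain deletion* $\mathcal M_1$ forbids additions and minimises deletions. *Chain editing* is $\mathcal M=\mathcal M_{1/2}$.

The **chain-min** operators of [8] are those that read their rankings from some member of $\mathcal M(K)$.

### 2.2 Orders and Scores

An *order* $\pi$ lists the rows, strongest first. Its *prefixes* are its initial segments, including $\emptyset$ and $A$. It *fits* $C$ if every column of $C$ is a prefix. Thus $C$ is a chain tournament if and only if some order fits it. Let $\Gamma$ be the graph on orders in which edges exchange two consecutive rows.

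Reading a column $c$ in the order $\pi$ gives a binary word $c_\pi$, and we identify prefixes of the order with prefixes of this word. For $0<\lambda<1$, the *score* $\ell(w)$ of a word counts $1-\lambda$ for each 1 and $-\lambda$ for each 0. A prefix of $w$ is *optimal* if its score is greatest, and $h(w)$ denotes that score.

For $\lambda=0$, the optimal prefix is the shortest one containing every 1, and $h(w)$ is minus its length. For $\lambda=1$, it is the longest one containing no 0, and $h(w)$ is its length. In all cases put
$$H_K(\pi)=\sum_{c\text{ a column of }K}h(c_\pi).$$

For $0<\lambda<1$, replacing $c$ by a prefix costs $(1-\lambda)|c|$ minus the score of that prefix. Hence, for every $\lambda\in[0,1]$:

> $(*)$ The members of $\mathcal M_\lambda(K)$ are obtained by choosing an order that maximises $H_K$ and replacing each column by an optimal prefix.

## 3 The Axioms

**Symmetry Properties.** The first two axioms are set-valued versions of axioms from [8]. The names of the players should not matter, nor should the choice of which side supplies the rows.

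**(anon)** *$F$ commutes with permutations of the rows and of the columns.*

**(dual)** *$F(\overline K)=\{\overline C\mid C\in F(K)\}$.*

No **chain-min** operator is anonymous [8]. That conflict comes from having to select a single repair, so it does not arise for rules.

**A Faithfulness Property.** A tournament with one match needs no repair.

**(faith)** *$F([0])=\{[0]\}$ and $F([1])=\{[1]\}$.*

**Consistency Properties.** Our main axiom is the following.

**(reinf)** *Cut $K$ into blocks $K_1,K_2$ by a vertical or a horizontal line. If some chain tournament has its corresponding blocks in $F(K_1)$ and $F(K_2)$, then $F(K)$ is the set of all such chain tournaments.*

Under **dual**, either direction of cutting implies the other.

**Example 1.** The set $\mathcal M(I)$ consists of the four single-entry changes of $I$. Add a third question, solved only by the first student. Two of the four repairs are compatible with it, so **reinf** gives
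$$\mathcal M\left(\left[\begin{smallmatrix}1&0&1\\0&1&0\end{smallmatrix}\right]\right)=\left\{\left[\begin{smallmatrix}1&0&1\\0&0&0\end{smallmatrix}\right],\left[\begin{smallmatrix}1&1&1\\0&1&0\end{smallmatrix}\right]\right\}.$$
Cutting $I$ itself gives no information, since its two columns conflict, as do its two rows.

The last axiom, adapted from [9, 11], says that a sufficiently large body of evidence is not overturned by a small one. It is not needed for Theorem 1.

**(cont)** *For $K,L$ on the same rows and all sufficiently large $t$, every member of $F(tK+L)$ restricts on each copy of $K$ to a member of $F(K)$. The same holds with rows and columns interchanged.*

We call a rule *regular* if it satisfies **anon**, **faith** and **reinf**.

**Proposition 1.** *Each $\mathcal M_\lambda$ is regular and satisfies **cont**. Moreover, $\mathcal M$ satisfies **dual**.*

*Proof.* The axioms **anon** and **faith** are immediate, and duality preserves the number of changes. Costs add over blocks. So if some chain tournament is optimal on both blocks, the optimal ones are exactly those of this kind, which gives **reinf**.

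The function $H_{tK+L}=tH_K+H_L$ has a finite domain, so for large $t$ all its maximisers maximise $H_K$. Now $(*)$ and transposition give **cont**. ∎

For a regular rule, **anon** and induction extend **reinf** to any partition of the rows or of the columns. In particular, $F(C)=\{C\}$ for every chain tournament $C$. Regularity and **cont** also pass to the *transposed* rule $K\mapsto F(K^\top)^\top$ and the *complemented* rule $K\mapsto F(K^{\mathsf c})^{\mathsf c}$.

## 4 Characterising Chain Editing

### 4.1 Local Optimality

Fix a regular rule $F$, and let $\rho(K)$ be the set of orders that fit some member of $F(K)$. Our first lemma shows that, once an order is chosen, each column is repaired separately.

**Lemma 1.**

1. *If $\rho(K)\cap\rho(L)\ne\emptyset$, then $\rho(K+L)=\rho(K)\cap\rho(L)$.*
2. *Each word $w$ has a non-empty set $Y(w)$ of prefixes with the following property. If $\pi\in\rho(K)$, the members of $F(K)$ fitted by $\pi$ are exactly those obtained by replacing each column $c$, independently, by a member of $Y(c_\pi)$. A column that is already a prefix is unchanged.*

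Reinforcement along the other side constrains $Y$. Given $\pi$, a column $c$ and a partition of the rows, call a prefix *agreeable* if on each part it belongs to $Y$ of the corresponding subword of $c_\pi$. Let $T_\pi$ have one column for each prefix of $\pi$.

**Lemma 2.** *Suppose that for some $t\ge1$ and every part $A_i$, we have $\pi|_{A_i}\in\rho((tT_\pi+c)|_{A_i})$. This is automatic under **cont**. If an agreeable prefix exists, then $Y(c_\pi)$ is the set of agreeable prefixes.*

We will establish two conditions, each relative to a value of $\lambda$.

- **(cut)** $Y(w)$ is the set of optimal prefixes of $w$.
- **(swap)** If $\pi\in\rho(K)$, $\pi'$ is adjacent to $\pi$ and $H_K(\pi')\ge H_K(\pi)$, then equality holds and $\pi'\in\rho(K)$.

**Lemma 3.** *If a regular rule $F$ satisfies **dual**, then $F(I)=\mathcal M(I)$. Every regular rule with $F(I)=\mathcal M(I)$ satisfies **cut** and **swap** for $\lambda=\frac12$.*

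### 4.2 From Local to Global Optimality

Condition **swap** only compares neighbouring orders. To compare distant ones, we pass to an abstract setting.

**Definition 3.** A *local system* consists of a finite connected graph $\Omega$, an additive group $V$ of real functions on $\Omega$ containing the constants, and a map $R$ from $V$ to non-empty subsets of $\Omega$, such that:

- (R1) $R(f+f')=R(f)\cap R(f')$ whenever this intersection is non-empty;
- (R2) if $\omega\in R(f)$, $\omega'$ is adjacent to $\omega$ and $f(\omega')\ge f(\omega)$, then equality holds and $\omega'\in R(f)$.

Consider a local system on the Cartesian product $\Omega=\{0,1\}^r\times\Gamma$, whose edges change one coordinate. We call the binary coordinates $s_1,\dots,s_r$ *switches*, and regard functions on $\Gamma$ as functions on $\Omega$. Write $\chi_X$ for the indicator of $X$.

For $g>0$ and $X\subseteq\Gamma$, say that $g\chi_X$ is *coupled to $s_j$* if $X$ and $X^{\mathsf c}=\Gamma\setminus X$ are non-empty and connected, and $V$ contains
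$$g s_j\chi_X,\qquad g s_j\chi_{X^{\mathsf c}},\qquad g(1-s_j)\chi_X,\qquad g(1-s_j)\chi_{X^{\mathsf c}}.$$

**Lemma 4.** *Let $f=f_1+\dots+f_r$, where $f_j$ is a finite sum of terms coupled to $s_j$. Suppose $(0,\dots,0,\pi)\in R(f)$ and $f_j(\sigma)\ge f_j(\pi)$ for all $j$. Then equality holds for all $j$, and $(1,\dots,1,\sigma)\in R(f)$.*

In effect, a score difference between distant orders can be transferred to the switches, where (R2) detects it. This leads to our first main result.

**Theorem 1.** *A rule satisfies **anon**, **dual**, **faith** and **reinf** if and only if it is $\mathcal M$. More generally, $\mathcal M$ is the only regular rule with $F(I)=\mathcal M(I)$.*

*Proof (sketch).* Add students who solve every question. They do not affect the repair of $K$, and pairs of them can serve as switches. Additional questions hold these students in place and couple each level set of $\tau\mapsto h(c_\tau)$ to a switch. Lemmas 3 and 4 then show that $\rho(K)$ is exactly the set of maximisers of $H_K$. ∎

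The four axioms are independent. Each rule below fails only the indicated one.

| Axiom failed | Rule |
|---|---|
| **anon** | Minimise total cost, where changing entry $(a,b)$ costs $2^{a+b}$ |
| **dual** | Chain completion |
| **faith** | Return all chain tournaments of the right size |
| **reinf** | Return $\{K\}$ if $K$ is a chain tournament, and all chain tournaments otherwise |

The first rule satisfies **reinf** because shifting a block multiplies all its costs by one constant. The role of **faith** is small, as the next result shows.

**Corollary 1.** *Exactly three rules satisfy **anon**, **dual** and **reinf**. They return the closest chain tournaments, the farthest ones, and all of them.*

*Proof.* All three satisfy the axioms. Conversely, $F([0])$ determines $F([1])$ by **dual**. If $F([0])=\{[0]\}$, apply Theorem 1. If $F([0])=\{[1]\}$, apply it to $K\mapsto F(K^{\mathsf c})$. If both matrices are returned, splitting into columns and then entries shows that every chain tournament is returned. ∎

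## 5 Relaxing dual

An examiner may consider a lucky guess more likely than a careless slip. She then has reason to treat additions and deletions differently, which **dual** forbids. We now determine her options under **cont**.

**Lemma 5.** *A regular rule satisfying **cont** satisfies **cut** for some $\lambda\in[0,1]$.*

**Lemma 6.** *Suppose in addition that $\lambda<\frac12$. Let $\pi'$ arise from $\pi$ by exchanging two consecutive blocks of rows of equal size. Then the implication in **swap** holds for $\pi,\pi'$ and every $K$ whose columns are constant on each of the two blocks. In particular, **swap** holds.*

**Theorem 2.** *A rule satisfies **anon**, **faith**, **reinf** and **cont** if and only if it is $\mathcal M_\lambda$ for some $\lambda\in[0,1]$.*

Continuity cannot be dropped. The rule that returns the members of $\mathcal M(K)$ with fewest deletions is regular. It replaces a column $0^i1^j$ by all ones if $j\ge i$ and by all zeros otherwise, so it satisfies **cut** for no $\lambda$.

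Theorem 2 has a probabilistic reading. In the noise model of [8], the true results form a chain tournament. Independently, each true 0 is observed as 1 with probability $\alpha_+$, and each true 1 is observed as 0 with probability $\alpha_-$. The *maximum likelihood rule* returns the chain tournaments under which the observation is most probable.

**Corollary 2.** *A rule satisfies **anon**, **faith**, **reinf** and **cont** if and only if it is the maximum likelihood rule for some $\alpha_+,\alpha_-\ge0$ with $0<\alpha_++\alpha_-<1$.*

*Proof.* Suppose both rates are positive. An addition lowers the log-likelihood by $\gamma=\log\frac{1-\alpha_+}{\alpha_-}>0$, and a deletion lowers it by $\beta=\log\frac{1-\alpha_-}{\alpha_+}>0$. So the rule is $\mathcal M_\lambda$ with $\lambda=\gamma/(\beta+\gamma)$. Along the segment $\alpha_++\alpha_-=\frac12$, this takes every value in $(0,1)$. As observed in [8], the cases $\alpha_+=0$ and $\alpha_-=0$ give $\mathcal M_0$ and $\mathcal M_1$. ∎

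## 6 Related Work

**On chain editing.** Jiao, Ravi and Gatterbauer [4] proposed chain editing as a way to rank participants and tasks. Singleton and Booth [8] supplied the framework used here, including duality and the noise model. They also noted that the set $\mathcal M(K)$ respects relabelling. Their theorem identifies chain editing with maximum likelihood under equal error rates below $\frac12$. Corollary 2 recovers the estimators for unequal rates as well, from axioms that make no reference to noise.

**On reinforcement.** Smith [9] and Young [11] used reinforcement and continuity to characterise scoring rules. The closest precedent for our work is the theorem of Young and Levenglick [13] that Kemeny's rule is the only neutral, reinforcing, Condorcet preference function. Young [12] and Lederer [5] characterise the same rule through local independence conditions. Nehring and Pivato [6] characterise the median rule of judgement aggregation, under regularity assumptions, by reinforcement, continuity and a supermajority axiom. These results concern electorates voting over a common set of outcomes. In our setting each match is observed once, and each new column enlarges the outcome. The counterpart of a majority condition, **swap**, is derived here from the other axioms.

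**On scores and likelihood.** General links between scoring rules and maximum likelihood are established in [1, 7]. Delemazure et al. [2] study rules that order candidates by repairing approval ballots into intervals, where we repair columns into prefixes.

**On techniques.** The cancellation step in Lemma 7 follows Young [10], and the separation argument for chain completion follows [11, 13]. The pairing of letters in Lemmas 3 and 5 is the bracket matching of Greene and Kleitman [3].

## 7 Conclusion

**Summary.** Among set-valued rules on all bipartite tournaments, reinforcement, the two symmetries and faithfulness force chain editing. With continuity in place of duality, the only remaining choice is the relative cost of additions and deletions.

**Limitations and future work.** Our proofs add players on both sides, so they give no characterisation for tournaments of a fixed size. We have not classified the regular rules that satisfy neither **dual** nor **cont**. A natural guess is that they all arise from some $\mathcal M_\lambda$ by breaking ties towards fewer additions or fewer deletions. It would also be interesting to allow draws and unplayed matches.

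## References

[1] V. Conitzer, M. Rognlie and L. Xia. Preference functions that score rankings and maximum likelihood estimation. *IJCAI*, 2009.

[2] T. Delemazure, C. Dong, D. Peters and M. Tydrichová. Comparing ways of obtaining candidate orderings from approval ballots. *IJCAI*, 2024.

[3] C. Greene and D. J. Kleitman. Strong versions of Sperner's theorem. *J. Combin. Theory Ser. A* 20, 1976.

[4] Y. Jiao, R. Ravi and W. Gatterbauer. Algorithms for automatic ranking of participants and tasks in an anonymized contest. *WALCOM*, 2017.

[5] P. Lederer. Bivariate scoring rules: Unifying the characterizations of positional scoring rules and Kemeny's rule. *J. Econ. Theory*, 2024.

[6] K. Nehring and M. Pivato. The median rule in judgement aggregation. *Economic Theory* 73, 2022.

[7] M. Pivato. Voting rules as statistical estimators. *Social Choice and Welfare* 40, 2013.

[8] J. Singleton and R. Booth. Rankings for bipartite tournaments via chain editing. *AAMAS*, 2021. arXiv:2101.02476.

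[9] J. H. Smith. Aggregation of preferences with variable electorate. *Econometrica* 41, 1973.

[10] H. P. Young. An axiomatization of Borda's rule. *J. Econ. Theory* 9, 1974.

[11] H. P. Young. Social choice scoring functions. *SIAM J. Appl. Math.* 28, 1975.

[12] H. P. Young. Condorcet's theory of voting. *Amer. Political Sci. Rev.* 82, 1988.

[13] H. P. Young and A. Levenglick. A consistent extension of Condorcet's election principle. *SIAM J. Appl. Math.* 35, 1978.

## A Proofs

Throughout, $F$ is regular. Note that **cont** implies $\rho(tK+L)\subseteq\rho(K)$ for large $t$.

### A.1 Proof of Lemma 1

Let $F_\pi(K)$ be the set of members of $F(K)$ fitted by $\pi$. If $\rho(K)$ and $\rho(L)$ intersect, **reinf** applies and gives
$$F_\pi(K+L)=F_\pi(K)\times F_\pi(L)$$
for every $\pi$. This proves (1).

Let $\pi\in\rho(K)$, take $L=K$, and exchange the two copies of one column. By **anon**, $F_\pi(K)$ is closed under replacing a column of one member by the corresponding column of another. It is therefore a Cartesian product over the columns.

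For general $K,L$ with $\pi\in\rho(K)\cap\rho(L)$, exchanging a column $c$ of $K$ with an equal column of $L$ shows that their factors agree. By **anon**, this factor depends only on $c_\pi$. Call it $Y(c_\pi)$. It is defined for every word, since the tournament with all $2^{|A|}$ columns admits every order by symmetry. Finally, if $c$ is a prefix, then $F(c)=\{c\}$ gives $Y(c_\pi)=\{c\}$. ∎

### A.2 Proof of Lemma 2

By Lemma 1, a prefix $S$ is agreeable if and only if, on every part, the restriction of $tT_\pi+S$ is chosen for the restriction of $tT_\pi+c$. If such a prefix exists, **reinf** says that $tT_\pi+S\in F(tT_\pi+c)$ exactly for the agreeable prefixes $S$. By Lemma 1 again, these form $Y(c_\pi)$.

Under **cont** the hypothesis holds because $\rho(T_\pi|_{A_i})=\{\pi|_{A_i}\}$. ∎

### A.3 Proof of Lemma 3

Both orders lie in $\rho(I)$ by symmetry. Under the order $(1,2)$ the first column is unchanged, so the possible repairs are
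$$\left[\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right],\qquad\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right],\qquad\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right].$$
The same reasoning for the transposed rule shows that some row is unchanged, which excludes the second. So every member of $F(I)$ is a single addition or deletion. Duality exchanges the two kinds, and $\overline I$ is $I$ with its columns permuted. Thus **dual** and **anon** give $F(I)=\mathcal M(I)$.

Now assume only $F(I)=\mathcal M(I)$, so that $Y(01)$ consists of the empty and full prefixes.

**cut.** In $c_\pi$, repeatedly remove consecutive letters $01$ and pair their rows. The remaining word has the form $1^i0^j$. Partition the rows into these pairs and singletons. On a pair, $T_\pi+c$ consists of $I$ and some prefixes, so Lemma 2 applies with $t=1$.

A prefix is agreeable exactly when it is optimal on every part. Since no pair encloses an unpaired letter, one such prefix ends at the last unpaired 1 (or is empty, if there is none). Scores add over parts, so the agreeable prefixes are exactly the optimal ones.

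**swap.** Let $\pi$ list a set $S$ and then $a,a'$, and let $\pi'$ exchange $a$ and $a'$. Let $B_1$ be the set of columns whose unique optimal prefix under $\pi$ is $S\cup\{a\}$. Define $B_2$ likewise from $\pi'$ and $S\cup\{a'\}$.

Columns in $B_1$ have entries $(1,0)$ on $(a,a')$, and those in $B_2$ have $(0,1)$. Scores are multiples of $\frac12$, so for a column in $B_2$ the prefix $S$ is optimal under $\pi$ and scores $\frac12$ less than $S\cup\{a'\}$. The symmetric statement holds for $B_1$. Every other column has an optimal prefix common to both orders. Hence
$$H_K(\pi')-H_K(\pi)=\tfrac12(|B_2|-|B_1|).$$

By **cut**, some $C\in F_\pi(K)$ sends $B_1$ to $S\cup\{a\}$, sends $B_2$ to $S$, and sends all other columns to common prefixes. Order the columns by decreasing size in $C$, putting $B_2$ first among those equal to $S$. Each row of $C$ is a prefix of this column order. The prefix belonging to $a'$ is immediately followed by $B_1$ and $B_2$, on which row $a'$ of $K$ reads $0^{|B_1|}1^{|B_2|}$.

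The transposed rule also agrees with $\mathcal M$ on $I$, so it satisfies **cut**. Therefore $|B_2|\le|B_1|$. If equality holds, extending row $a'$ of $C$ over $B_1\cup B_2$ gives another member of $F(K)$, and $\pi'$ fits it. ∎

### A.4 Proof of Lemma 4

In any local system, (R2) gives $R(f)=\Omega$ for constant $f$. Moreover,
$$R(g\chi_Q)=Q\quad\text{if }g>0,\ g\chi_Q\in V,\text{ and }Q\subseteq\Omega\text{ is non-empty and connected.}\tag{1}$$
Indeed, a path from a chosen vertex outside $Q$ would stay chosen until it entered $Q$, contradicting (R2). So some vertex of $Q$ is chosen, and then all are.

Put $\omega=(0,\dots,0,\pi)$ and $\omega'=(1,\dots,1,\sigma)$. Call $p\in V$ *tied* if $\omega,\omega'\in R(p)$. Sums of tied functions are tied, so their differences form a group $W$ containing the constants. We claim that if $g\chi_X$ is coupled to $s_j$, then
$$g\chi_X\equiv g\bigl(\chi_X(\sigma)-\chi_X(\pi)\bigr)s_j\pmod W.\tag{2}$$

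If $X$ contains both or neither of $\pi,\sigma$, then $g\chi_X$ or $g-g\chi_X$ is tied by (1).

Otherwise, divide $\Omega$ into four quadrants according to $s_j$ and $\chi_X$. Each is connected and they are joined in a cycle, so the complement of each is connected. The vertices $\omega,\omega'$ lie in opposite quadrants. For either other quadrant $Q$, the function $g-g\chi_Q$ is tied, so $g\chi_Q\in W$. If $\sigma\in X$, then (2) follows from
$$\chi_X-s_j=(1-s_j)\chi_X-s_j\chi_{X^{\mathsf c}}.$$
If $\pi\in X$, apply this case to $X^{\mathsf c}$.

Summing (2), we find tied functions $p,p'$ with
$$f+p=p'+\sum_j\Delta_js_j,\qquad\Delta_j=f_j(\sigma)-f_j(\pi)\ge0.$$
Both summands on the left choose $\omega$. By (1), all summands on the right choose $\omega'$. So (R1) gives
$$R(f)\cap R(p)=R(p')\cap\bigcap_{j:\Delta_j>0}\{s_j=1\},$$
and this set contains both $\omega$ and $\omega'$. The first fact forces every $\Delta_j$ to vanish. The second gives $\omega'\in R(f)$. ∎

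### A.5 Proof of Theorem 1

We need two preliminary results. Call a tournament $G$ a *frame* if, for every $P$ on the same rows, $\rho(tG+P)\subseteq\rho(G)$ for all large $t$. By Lemma 1, the set $\rho(tG+P)$ is then eventually constant, and we denote it by $\rho_G(P)$.

The map $\rho_G$ inherits Lemma 1(1). Also, $\rho_G(P)=\rho(P)\cap\rho(G)$ whenever this intersection is non-empty. Under **cont**, every tournament is a frame.

**Lemma 7.** *Let $G$ be a frame and $\mathcal D$ a non-empty set of columns. Give $\Omega=\rho(G)$ the structure of a connected graph. Suppose that:*

- *$H_G$ and $\tau\mapsto\sum_{c\in\mathcal D}h(c_\tau)$ are constant on $\Omega$;*
- *the implication in **swap** holds along the edges of $\Omega$ for all $tG+P$, where $P$ has columns in $\mathcal D$.*

*Then the functions $H_P|_\Omega+\mathrm{const}$, for such $P$, form a local system under $R(H_P+\mathrm{const})=\rho_G(P)$.*

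*Proof.* For each $P$ there is $Q$ such that $P+Q$ contains every column of $\mathcal D$ equally often. So the functions form a group. Since $H_G$ is constant, $\rho_G(P)$ satisfies (R2) with respect to $H_P$. In particular, it equals $\Omega$ when $H_P$ is constant.

If $H_P-H_{P'}$ is constant, then so are $H_{P+Q}$ and $H_{P'+Q}$. Therefore
$$\rho_G(P)=\rho_G(P+P'+Q)=\rho_G(P').$$
Thus $R$ is well defined, and (R1) is inherited from $\rho_G$. ∎

**Lemma 8.** *For $0<\lambda<1$, each set $\{\tau\in\Gamma\mid h(c_\tau)\ge\eta\}$ is connected or empty, and so is its complement.*

*Proof.* Changing consecutive letters $01$ to $10$ never lowers $h$. Each order in the set is thus joined within it to an order listing all the ones first, and these orders form a connected set on which $h$ is maximal. For the complement, move the zeros first. ∎

*Proof of Theorem 1.* By Proposition 1 and Lemma 3, it suffices to show that **cut** and **swap** for $\lambda=\frac12$ imply $F=\mathcal M$. Rescale scores so that letters count $\pm1$.

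Let $\pi\in\rho(K)$ and let $\sigma$ maximise $H_K$. By $(*)$, we must show that $H_K(\pi)=H_K(\sigma)$ and $\sigma\in\rho(K)$.

Replace every row by two consecutive copies. By **reinf**, an order lies in $\rho(K)$ if and only if its doubled version is chosen for the doubled tournament. Since all scores double, we may assume that $h(c_\pi)$ and $h(c_\sigma)$ are even for every column $c$ of $K$.

**The frame.** Let $m=|A|$ and $N=m+10$. Form $K^+$ by adding all-one rows $z_1,\dots,z_N$. Let $\Omega$ consist of the orders listing the blocks
$$\{z_1,z_2\},\ \{z_3\},\ \{z_4,z_5\},\ \{z_6\},\ \dots,\ \{z_N\},\ A$$
in this sequence. Then $\Omega=\{0,1\}^2\times\Gamma$, where $s_1=0$ means that $z_1$ precedes $z_2$, and $s_2=0$ means that $z_4$ precedes $z_5$.

For a row $x$, let $U_x$ consist of all columns containing $x$. The value of $H_{U_x}$ depends only on the position of $x$, through a function that is the same for all $x$. This function is strictly decreasing: changing $10$ to $01$ never raises $h$, and it lowers $h$ for a word $1^i0^j$.

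Let $G=\sum_x n_xU_x$, where the positive integers $n_x$ are constant on blocks and strictly decrease from block to block. Then $H_G$ is constant on $\Omega$, and every order outside $\Omega$ has a neighbour with larger $H_G$. By **swap**, $\rho(G)=\Omega$ and $G$ is a frame.

Apply Lemma 7, with $\mathcal D$ the set of all columns. On $\Omega$, the function $H_{K^+}$ equals $H_K$ up to a constant. By **reinf**, the members of $F(K^+)$ are those of $F(K)$ with the all-one rows added. Hence
$$R(H_K)=\{0,1\}^2\times\rho(K).\tag{3}$$

**The couplings.** Fix a column $c$ of $K$ and write $h_c(\tau)=h(c_\tau)$. Up to a constant, $h_c$ is the sum of the indicators of the non-empty proper sets $X=\{h_c\ge\eta\}$, for integers $1\le\eta\le m$.

Given $\eta$, choose $j\in\{1,2\}$ so that $N-k-\eta$ is even, where $k=3j-2$. Put $i=(N-k-\eta)/2\ge3$. Extend $c$ to $z_1,\dots,z_N$ in three ways, and compute $h$ on $\Omega$:

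| Entries on $z_1,\dots,z_N$ | Value of $h$, up to a constant |
|---|---|
| $1^{k-1}\,10\,0^{i+\eta-1}1^i$ | $\max(\eta-s_j,\ h_c)$ |
| $1^{k-1}\,01\,0^{i+\eta-1}1^i$ | $\max(\eta-1+s_j,\ h_c)$ |
| $1^{N-\eta+1}0^{\eta-1}$ | $\max(\eta-1,\ h_c)$ |

In each case the two rows of the other switch have equal entries, so that switch has no effect.

Subtracting the third function from the first two shows that $V$ contains $(1-s_j)\chi_{X^{\mathsf c}}$ and $s_j\chi_{X^{\mathsf c}}$. The same calculation with $c=\emptyset$ gives $s_j\in V$. With Lemma 8, this shows that $\chi_X$ is coupled to $s_j$.

Thus $H_K=f_1+f_2+\mathrm{const}$, where $f_j$ collects the levels $\eta$ of the parity assigned to $s_j$. Since $h(c_\pi)$ and $h(c_\sigma)$ are even, equally many odd and even levels separate them. So
$$f_j(\sigma)-f_j(\pi)=\tfrac12\bigl(H_K(\sigma)-H_K(\pi)\bigr)\ge0\qquad(j=1,2).$$
Lemma 4 and (3) complete the proof. ∎

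### A.6 Proof of Lemma 5

We first show that a prefix $S\in Y(c_\pi)$ cannot end in a 0. Suppose it does, at row $a$. For large $t$ we have $tT_\pi+S\in F(tT_\pi+c)$. Order the output columns by decreasing size, with the repair of $c$ last among those equal to $S$. Row $a$ of the input is a prefix of this order, yet it has been changed. This contradicts Lemma 1 for the transposed rule. By complementation, $S$ cannot be followed by a 1 either.

**The words $0^i1^j$, with $i,j\ge1$.** By the above, only the empty and full prefixes can be chosen. By Lemma 2, the choice is unchanged when $i$ and $j$ are multiplied by a common factor. Also by Lemma 2, if the full prefix is chosen, it becomes the only choice when further ones are appended. So there is $\lambda\in[0,1]$ such that only the full prefix is chosen when $j/(i+j)>\lambda$, and only the empty one when $j/(i+j)<\lambda$.

Suppose $j/(i+j)=\lambda$. Take $K=tT_\pi+c$ with $c_\pi=0^i1^j$ and $\rho(K)=\{\pi\}$. Stack $n$ copies of $K$ and one extra copy of its first row. For large $n$, every chosen repair restricts to a member of $F(K)$ on each copy, by **cont**. By **anon**, this remains true when the extra row replaces one of its twins.

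The columns coming from $T_\pi$ are therefore unchanged. So in any fitting order the last column reads $0^{ni+1}1^{nj}$, and it is emptied. Hence the empty prefix lies in $Y(0^i1^j)$. Copying the last row instead gives the full prefix.

**General words.** Let $w^{(n)}$ repeat each letter of $w$ exactly $n$ times. By Lemma 2, $S\in Y(w)$ if and only if $S^{(n)}\in Y(w^{(n)})$.

For rational $\mu=j/(i+j)\in(0,1)$ and $n$ divisible by $ij$, divide $w^{(n)}$ into packets $0^i$ and $1^j$, which have opposite $\mu$-scores. Pair the packets as in Section A.3. The $\mu$-optimal prefixes are those that split no pair, contain all unpaired ones and contain no unpaired zeros. If $\lambda=\mu$, these are the agreeable prefixes, which proves **cut**.

If $\lambda$ is irrational, write $w=w_1w_2$, where $w_1$ is the unique optimal prefix. It is also optimal for nearby rationals $\mu^-<\lambda<\mu^+$. For suitable $n$, pair $w_1^{(n)}$ using $\mu^+$ and $w_2^{(n)}$ using $\mu^-$. The first word has no unpaired zeros, and its pairs choose only the full prefix. The second has no unpaired ones, and its pairs choose only the empty prefix. So $w_1^{(n)}$ is the unique agreeable prefix.

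If $\lambda=0$, let one part consist of the last 1, if there is one, and all zeros before it. Take all other parts to be singletons, and apply Lemma 2. The case $\lambda=1$ is symmetric. ∎

### A.7 Proof of Lemma 6

A *layout* consists of a list of upper rows, two blocks $Z,Z'$ of a common size $N\ge1$, and a list of lower rows. In *state 0* the block $Z$ precedes $Z'$, and in *state 1* they are exchanged. All input columns below are constant on each block. By **anon**, we may therefore ignore the order within a block. The *mirror image* $P^*$ exchanges the entries of $P$ on $Z$ and $Z'$.

Let $e$ be the column consisting of the upper rows and $Z$. Let $T$ list the prefixes common to both states, and put $G=T+e+e^*$.

Partition $Z\cup Z'$ into pairs with one row from each block, and make the other rows singletons. Since $\lambda<\frac12$, there are two repairs of $G$ on each pair: fill in the 0 of $e^*$, or that of $e$. A chain tournament must make the same choice on every pair. So, by **reinf**, $\rho(G)$ consists of exactly the two states. We say that a state *wins* in $P$ if it belongs to $\rho_G(P)$.

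**Step 1: a numerical value for columns.** Both states win in $P+P^*$. We can therefore define the winners of a formal difference $P-Q$ to be those of $P+Q^*$. By Lemma 1(1), the differences in which state 0 wins define a translation-invariant total preorder on the free abelian group generated by the columns. It is Archimedean by **cont**.

Hölder's theorem states that every Archimedean totally ordered abelian group embeds in $\mathbb R$ as an ordered group. Hence there is a unique additive function $u$ with $u(e)=1$ such that state 0 wins exactly when $u\ge0$, and state 1 exactly when $u\le0$.

If $\rho(K)$ contains a state, its winners are exactly the states in $\rho(K)$. It therefore suffices to prove that $u(c)$ is a fixed positive multiple of $h(c_0)-h(c_1)$, where $c_s$ is the word of $c$ in state $s$. By mirror symmetry, we need only treat columns that are 1 on $Z$ and 0 on $Z'$. Write such a column as $(v,w)$, giving its upper and lower words. The empty word is $\varepsilon$.

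**Step 2: stacking.** Partition a layout into parts, each of which is either a smaller layout or disjoint from $Z\cup Z'$. Suppose that state $s$ wins in the restriction of $P$ to each smaller layout. Suppose also that each column of $P$ has a state-$s$ prefix that is optimal on every part. Then $s$ wins in $P$.

To see this, note that the columns of $G$ also have such prefixes. For large $t$, the restriction of state $s$ is chosen for $tG+P$ on every part. On a smaller layout this is the hypothesis, since repeated common prefixes have no effect. On any other part it follows from **cont**. Now apply **cut** and **reinf**.

Taking $P$ to consist of copies of $c$, $e$ and $e^*$ gives two consequences.

- **(a)** Repeating every row equally often preserves $u(c)$.
- **(b)** Extend $c$ to $c^+$ by inserting upper or lower rows. If some state-0 prefix is optimal both on the old rows and on the new rows, then $u(c^+)\ge u(c)$. If some state-1 prefix is, then $u(c^+)\le u(c)$.

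We also have the following.

- **(c)** $u(v,w)\ge0$, with equality if a common prefix is optimal in state 0.

For (c), let $c=(v,w)$. For large $t$, a member of $F(tT+c)$ has the form $tT+S$, and $S$ is optimal in every fitting order. If $S$ splits $Z\cup Z'$, then any of its rows in $Z\cup Z'$ can be placed last in $S$, and any other row of $Z\cup Z'$ immediately after $S$. This forces $S=e$. So state 0 always fits, and $u(c)\ge0$. If a common prefix is optimal, it may replace $S$ by **cut**, and then state 1 fits too.

This settles $\lambda=0$. If $w$ contains a 1, then $u(v,w)=0$ by (c). Otherwise (b), used in both states, gives $u(v,w)=u(v1,w)=u(\varepsilon,\varepsilon)=1$. In both cases $u(c)=(h(c_0)-h(c_1))/N$.

From now on, $0<\lambda<\frac12$. Let $N\lambda\,p(c)$ be the score of the prefix $e$ in $c_0$, minus the best score of a prefix within the upper rows. Define $q(c)$ in the same way using the prefixes containing $Z\cup Z'$. Then $q(v,w)=1-h(w)/(N\lambda)$, and
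$$x(c):=\frac{h(c_0)-h(c_1)}{N\lambda}=\max\bigl(0,\min(p(c),q(c))\bigr)\le1.$$
We must prove $u=x$. If $x(c)=0$, this is (c). If $x(c)>0$, then for large $J$, applying (b) in state 0 and then in state 1 gives
$$u(v,w)\le u(v1^J,0^Jw)\le u(\varepsilon,\varepsilon)=1.\tag{4}$$

**Step 3: monotonicity.** We claim that $0<x(c')<x(c)$ implies $u(c')\le u(c)$, even for columns on different layouts. Repeating rows preserves $p$ and $q$, so by (a) we may assume that both layouts have the same large $N$.

Suppose first that $x(c)=q(c)>q(c')$. Write $c=(v,w_1w_2)$ and $c'=(v',w_1'w_2')$, where $w_1,w_1'$ are optimal prefixes of the lower words. As $N$ is large, $\ell(w_1')\ge\ell(w_1)+1$. Take $J$ large, choose $M$ with $-1<\ell(0^Jw_11^M)\le0$, and put
$$c^+=\bigl(vv'1^J,\ \ 0^Jw_1w_1'1^M0^Jw_2w_2'\bigr).$$
This column extends both $c'$ and $c$. The inserted words are, respectively,
$$v1^J\mid0^Jw_11^M0^Jw_2\qquad\text{and}\qquad v'1^J0^Jw_1'1^M\mid0^Jw_2',$$
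where the bars mark optimal prefixes. Apply (b) to the first extension in state 0, with the prefix $e$. Apply it to the second in state 1, with the prefix ending after $1^M$. This gives $u(c')\le u(c^+)\le u(c)$.

Suppose next that $x(c)=p(c)>p(c')$. Write $c=(v_1v_2,w)$ and $c'=(v_1'v_2',w')$, where $v_1,v_1'$ are optimal prefixes of the upper words. Now $\ell(v_2)\ge\ell(v_2')+1$. The same argument applies to
$$c^+=\bigl(v_1v_1'1^J0^Mv_2v_2'1^J,\ \ 0^Jww'\bigr),\qquad0\le\ell(0^Mv_21^J)<1,$$
with the state-1 prefix ending just before $0^M$.

In the remaining cases, $x(c)$ and $x(c')$ are attained on different sides. For $c''=(0^j,1^i)$ and large $N$, the values $p(c'')$ and $q(c'')$ can independently approximate any numbers in $(0,1)$. Put both strictly between $x(c')$ and $x(c)$, with the smaller on the side attaining $x(c')$. The two previous cases give $u(c')\le u(c'')\le u(c)$.

**Step 4: calibration.** Fix integers $0<k<n$. On a layout with $N$ lower rows and no upper rows, let $d_i=(\varepsilon,0^{N-i}1^i)$. Consider
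$$P=k\,d_i+(n-k)\,d_j+k\,e^*$$
in two cases.

- Let $i=\lfloor\lambda N\rfloor$ and $j=\lfloor2\lambda N\rfloor$. In state 0, the prefix $e$ is optimal for $d_i$ and $d_j$. We have $u(d_i)\ge1$ by (b) and $u(d_j)\ge0$ by (c), so state 0 wins.
- Let $i=\lceil\lambda N\rceil$ and $j=\lceil2\lambda N\rceil$. In state 1, the full prefix is optimal for $d_i$ and $d_j$. We have $u(d_i)\le1$ and $u(d_j)=0$ by (4) and (c), so state 1 wins.

Stack the $n$ cyclic rearrangements of the first $n$ columns of $P$, keeping the $k$ columns $e^*$ in place. In doing so, merge corresponding blocks and concatenate the lower rows. By Step 2, the same state wins.

In each of the first $n$ columns of the stack, the lower word $w$ satisfies $|h(w)-(n-k)\lambda N|\le n$. The merged blocks have size $nN$, so the $x$-values of these columns tend to $k/n$ as $N\to\infty$. In the first case one of them has $u\ge k/n$, and in the second case one has $u\le k/n$.

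By Step 3, every $c$ with $x(c)>k/n$ has $u(c)\ge k/n$, and every $c$ with $0<x(c)<k/n$ has $u(c)\le k/n$. Together with (4), this gives $u=x$. ∎

### A.8 Proof of Theorem 2

One direction is Proposition 1. For the other, take $\lambda$ from Lemma 5. If $\lambda=\frac12$, then $F(I)=\mathcal M(I)$ and Theorem 1 applies. Complementation exchanges $\lambda$ and $1-\lambda$, so assume $\lambda<\frac12$. By $(*)$, it suffices to show that $\rho(K)$ is the set of maximisers of $H_K$.

**Case 1: $0<\lambda<\frac12$.** Add all-one rows to $K$, forming two blocks $Z,Z'$ of size $N$ and a list $y_1,\dots,y_L$. Here $L$ is sufficiently large, as specified below, and $N\lambda\ge L+|A|$. Let $\Omega=\{0,1\}\times\Gamma$ consist of the orders listing $Z,Z'$ in either state $s$, then $y_1,\dots,y_L$, and then $A$. As before, we ignore the order within $Z$ and $Z'$.

Let $G$ have the columns $Z$, $Z'$ and $Z\cup Z'\cup\{y_1,\dots,y_i\}$ for $0\le i\le L$. The argument opening Section A.7 gives $\rho(G)=\Omega$. By Lemma 6, we can apply Lemma 7 to the columns that are constant on $Z$ and on $Z'$. As in (3),
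$$R(H_K)=\{0,1\}\times\rho(K).$$

Consider a column that is 1 on $Z$, 0 on $Z'$, $w$ on the $y_i$, and $c$ on $A$. Its $h$-value is $N(1-\lambda)$ in state 0, and $N(1-2\lambda)+h(wc_\tau)$ in state 1. Subtracting the case $w=0^L$, $c=\emptyset$ shows that $s\cdot h(wc_\tau)\in V$. The mirror image gives the same with $1-s$. So $V$ contains $sf$ and $(1-s)f$ for every $f$ in the group $V_0$ generated by the functions $\tau\mapsto h(wc_\tau)$.

Taking $c=\emptyset$ and $w=10^{L-1}$ or $010^{L-2}$ gives the constants $1-\lambda$ and $1-2\lambda$. Thus $V_0$ contains every constant in $\Lambda=\mathbb Z+\lambda\mathbb Z$. Let
$$\Theta=\{n\lambda-i\mid n,i\in\mathbb Z_{\ge0}\}\cap[0,\infty).$$
For $\theta=n\lambda-i\in\Theta$ and $L\ge n$, the word $w=1^{L-n}0^{n-i}1^i$ satisfies
$$h(wc_\tau)=\ell(w)+\max(\theta,h_c(\tau)).$$
Hence $\max(\theta,h_c)\in V_0$.

Let $\eta'<\eta$ be consecutive values of $h_c$. Put $g=\eta-\eta'\in\Lambda$ and $X=\{h_c\ge\eta\}$. For $\theta,\theta'\in\Theta\cap[\eta',\eta]$,
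$$\max(\theta,h_c)-\max(\theta',h_c)=(\theta-\theta')\chi_{X^{\mathsf c}}.$$

We claim that $g$ is an integer combination of such differences $\theta-\theta'$. If $\lambda$ is rational, then $\Theta=\Lambda\cap[0,\infty)$ contains $\eta$ and $\eta'$. If $\lambda$ is irrational, the middle third of $[\eta',\eta]$ contains elements $n\lambda-i$ with $n$ and $i$ arbitrarily large. Every $\delta\in\Lambda$ with $|\delta|<g/3$ is then such a difference, and these elements generate the dense group $\Lambda$.

Only finitely many $\theta$ are needed for the columns of $K$, and we take $L$ large enough for all of them. Then $g\chi_{X^{\mathsf c}}$ and $g\chi_X$ lie in $V_0$. By Lemma 8, $g\chi_X$ is coupled to $s$. Up to a constant, $H_K$ is a sum of such terms. Applying Lemma 4 to any $\pi\in\rho(K)$ and any maximiser $\sigma$ of $H_K$ finishes this case.

**Case 2: $\lambda=0$.** Let $m=|A|$, let $\tau_k$ be the prefix of $\tau$ of size $k$, and let $f_K(S)$ count the columns contained in $S$. Then
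$$H_K(\tau)=\mathrm{const}+\sum_{k=1}^{m-1}f_K(\tau_k).$$
Lemmas 6 and 7, with a zero column as the frame, give a local system on $\Gamma$.

For $\emptyset\ne S\subsetneq A$, let $E_S$ be the indicator of the orders having $S$ as a prefix. Möbius inversion over supersets shows that $E_S\in V$. These orders form the top level set of the column $S$ for the parameter $\frac12$. So, by Lemma 8 and (1), $R(E_S)$ is the set of these orders and $R(-E_S)$ is its complement.

*A common threshold.* For a row $a$, an integer $1\le k\le m-2$ and positive integers $i,j$, put
$$\phi=i\sum_{|S|=k,\ a\in S}E_S+j\sum_{|S|=k+1,\ a\notin S}E_S.$$
Call $\tau$ *early* if $a\in\tau_k$, and *late* if $a\notin\tau_{k+1}$. By (R2), $R(\phi)$ consists of all early orders, all late orders, or both.

For $m=3$, (R1) and (1) give a threshold $\kappa$ such that only early orders are chosen when $i/j>\kappa$, and only late orders when $i/j<\kappa$. By **anon** it does not depend on $a$, and by **cont** we have $0<\kappa<\infty$.

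The same threshold works for all $m$ and $k$. Take a three-row tournament $P$ realising the three-row version of $\phi$. Form $P^+$ by adding $k-1$ all-one rows and $m-k-2$ all-zero rows. Let $\Omega$ be the six orders with the original rows in positions $k,k+1,k+2$ and the added rows fixed above and below them. By **reinf**, $\rho(P^+)\cap\Omega$ corresponds to $\rho(P)$.

On $\Omega$, the functions $H_{P^+}$ and $\phi$ differ by a constant. Lemma 7, with the common prefixes of $\Omega$ as the frame, therefore shows that the non-empty sets $R(\phi)\cap\Omega$ and $\rho(P^+)\cap\Omega$ coincide.

*Separation.* Represent $\sum_Sf(S)E_S$ by its coefficient vector $f$, and extend $R$ to rational vectors by scaling. Let $Q_\pi$ be the real convex cone generated by the integer vectors that choose $\pi$. By (R1), all its rational points choose $\pi$.

The vector $f_\pi=\sum_kE_{\pi_k}$ chooses only $\pi$, and it is interior to $Q_\pi$ by **cont**. Every rational interior point also chooses only $\pi$, since a small positive multiple of $f_\pi$ can be subtracted from it within the cone. So for $\pi\ne\sigma$ the two cones have disjoint non-empty interiors. Hence there is a linear functional $u\ne0$ that is non-negative on $Q_\pi$ and non-positive on $Q_\sigma$.

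This functional vanishes on every vector that chooses both orders. So $u(E_S)=0$ if $S$ is a prefix of both orders or of neither, and $u(\sum_{|S|=k}E_S)=0$. Put $D=\{k\mid\pi_k\ne\sigma_k\}$. For $k\in D$ we obtain
$$u_k:=u(E_{\pi_k})=-u(E_{\sigma_k})\ge0,$$
and these numbers are not all zero.

Suppose $k,k+1\in D$. Some row $a$ lies in $\pi_k\setminus\sigma_{k+1}$ or in $\sigma_k\setminus\pi_{k+1}$. Otherwise $\pi_k\cup\sigma_k$, of size at least $k+1$, would lie in $\pi_{k+1}\cap\sigma_{k+1}$, of size at most $k$. For this $a$, one order is early and the other late. Evaluating $u(\phi)$ shows that $iu_k-ju_{k+1}$ is non-negative for $i/j>\kappa$ and non-positive for $i/j<\kappa$. Thus $u_{k+1}=\kappa u_k$.

Consequently, if $\pi\in\rho(K)$ and $D$ is an interval, then
$$\sum_k\kappa^kf_K(\pi_k)\ge\sum_k\kappa^kf_K(\sigma_k).\tag{5}$$
For general $\sigma$, split $D$ into maximal intervals. For each of them there is an order with the prefixes of $\sigma$ on that interval and those of $\pi$ elsewhere. Adding the resulting inequalities proves (5) for all $\sigma$.

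*The threshold is 1.* Take $3N$ rows, with $i$ columns equal to a set $S$ of size $N$ and $j$ columns equal to its complement. An order maximising the sum in (5) lists $S$ first or last, and the corresponding values are
$$i\sum_{k=N}^{3N-1}\kappa^k\qquad\text{and}\qquad j\sum_{k=2N}^{3N-1}\kappa^k.$$
So $S$ comes first when $i/j>\kappa^N/(1+\kappa^N)$, and last when the reverse inequality holds. By **reinf**, doubling the rows preserves the choice. The thresholds for $N=1$ and $N=2$ must therefore agree, which gives $\kappa=1$.

By (5), every member of $\rho(K)$ now maximises $H_K$. Conversely, a maximiser $\sigma$ of $H_K$ is the unique maximiser for $tK+T_\sigma$. Thus $\rho(tK+T_\sigma)=\{\sigma\}$ for all $t$, and **cont** gives $\sigma\in\rho(K)$. ∎
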